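# The Cost of Sharing Hidden Layers in Learning with Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector approximation achieves local label differential privacy (DP) by replacing each label with $K$ noisy bits, one per class. With nearest neighbors, the required sample size grows only like $\ln K$. In practice, however, all $K$ bits are fitted by one network with shared hidden layers. In this paper, we show that this sharing can make the dependence on $K$ polynomial. Under squared loss, $N$ samples give the hidden layers of any architecture only about $N^2\epsilon^4/K$ nats of information on the labels. As a result, learning one relevant feature out of $d$ takes order $\sqrt{K\ln d}/\epsilon^2$ samples, while separate networks need order $\ln d/\epsilon^2$. Under binary cross entropy, a threshold network that learns equal intervals on a line needs between $K/(2\epsilon^2)$ and $5K/\epsilon^2$ samples per class. Finally, we show that a sparsity penalty restores the logarithmic dependence in both problems.

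## 1 Introduction

Label DP [1] is designed for training data whose features are public and whose labels are sensitive. In the local model, each label is randomized before the learner sees it. Randomized response [2] is the simplest mechanism, but its signal fades as the number of classes $K$ grows.

Zhao et al. [3] address this by *vector approximation*. Each label is converted into a RAPPOR vector [4], a model is fitted to these vectors, and the largest output gives the prediction. For nearest neighbors, they prove that the largest error over the $K$ outputs grows like $\sqrt{\ln K}$. For neural networks, they give an intuitive argument that treats the outputs as $K$ separately trained models. Their implementation instead shares every layer but the last, for convenience.

In this paper, we ask what this sharing costs. Every coordinate of a privatized vector carries the same amount of noise, even for a class that never occurs. A shared hidden layer is trained on the sum of all $K$ losses, so it receives all of this noise.

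We answer the question on two problems, defined in Section 3.2. In the *coordinate problem*, the label is determined by one of $d$ features. In the *interval problem*, the classes are equal intervals on a line. Table 1 lists the results, with $n$ the number of samples per occurring class.

| Problem | Learner | Fails if | Succeeds if |
|---|---|---|---|
| Coordinate | Separate networks | | $n\epsilon^2\gg\ln d$ |
| Coordinate | Shared, squared loss | $n\epsilon^2\ll\sqrt{K\ln d}$ (any architecture) | $n\epsilon^2\gg\sqrt{K\ln d}$ |
| Interval | Nearest neighbors | | $n\epsilon^2\gg\ln K$ |
| Interval | Shared threshold units, cross entropy | $n\epsilon^2\le K/2$ | $n\epsilon^2\ge 5K$ |
| Both | Shared, with penalty | | $n\epsilon^2\gg\ln d$, resp. $\ln K$ |

*Table 1: Sample sizes for different learners on the same privatized vectors.*

Our contributions are the following.

- We prove a tight bound on the label information in the Gram matrix of the privatized vectors, valid for every labeling. It yields a lower bound for shared networks of any depth and width under squared loss.
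- We show that binary cross entropy, the loss used in [3], can cost a full factor of $K$. This removes all but a logarithmic factor of the advantage over randomized response.
- We prove matching upper bounds, and give a penalty that removes the cost while keeping one shared hidden layer.

## 2 Related Work

**Local label DP.** RRWithPrior [1] and ALIBI [5] improve randomized response using priors. Two later works quantify the role of $K$.

*1) Nonparametric classification [6].* Vector approximation on a fixed histogram pays only $\ln K$. No features are learned, so the effect studied here is absent.

*2) Convex optimization [7].* For $\epsilon\le1$ and large $N$, the optimal excess risk for Lipschitz convex losses has order $\sqrt{K/(N\epsilon^2)}$. That cost is unavoidable for every protocol. Our lower bounds concern classification error, on problems that can be solved from the same vectors at logarithmic cost.

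**Invariance and multi-task learning.** Invariance to rotations of the *inputs* prevents efficient learning of sparse targets [8, 9]. We apply the idea to the *outputs*, and finish with a sign pattern count as in lower bounds for kernel methods [10]. The gap between $\sqrt K$ and $\ln K$ is familiar from comparisons of the group lasso and the lasso in Gaussian models [11]. Those results analyze particular estimators, whereas ours covers every architecture. The failure of cross entropy resembles the end-cut preference of decision trees [12], and our penalty is hard thresholding [13].

**Random Gram matrices.** The Gram matrix of $N$ random vectors in dimension $K$ is close to a matrix with independent entries when, roughly, $K\gg N^3$ [14, 15]. We need $N\ge\sqrt K$, which is outside that range. We keep the row-by-row entropy calculation of [14], and combine it with a symmetry argument and the erasure comparison of [16].

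## 3 Preliminaries

### 3.1 Vector Approximation

Let $0<\epsilon\le1$, and define
$$q=\frac1{1+e^{\epsilon/2}},\qquad t=1-2q,\qquad v=q(1-q).$$
A label $Y\in[K]$ is converted into $\mathbf Z\in\{0,1\}^K$, whose entries are independent given $Y$, with
$$\mathrm P(Z(j)=1\mid Y)=q+t\,\mathbf 1(Y=j).$$
This mechanism is $\epsilon$-local label DP [3]. From $(\mathbf X_i,\mathbf Z_i)$, $i=1,\dots,N$, the learner fits $\mathbf g:\mathcal X\to\mathbb R^K$ and predicts $\arg\max_jg_j(\mathbf x)$. Ties are broken uniformly at random.

Write $H(q)$ for the binary entropy in nats. By monotonicity in $\epsilon$,
$$q\ge0.377,\qquad H(q)\ge0.6628,\qquad t^2\ge0.0595\,\epsilon^2,\qquad \frac{t^2}{2v}\le0.128\,\epsilon^2. \tag{1}$$

### 3.2 Classification Problems

The risk $R$ is the probability of misclassifying a fresh sample. Both problems below have Bayes risk zero. We write $s$ for the number of classes that occur, and $n=N/s$.

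*Coordinate problem.* $\mathbf X$ is uniform on $\{-1,1\}^d$, where $K\le d\le e^{\sqrt K}$. An unknown index $h$ is uniform on $[d]$. The label is $1$ if $X(h)=1$ and $2$ otherwise, so $s=2$.

*Interval problem.* $X$ is uniform on $(0,1]$ and $Y=\lceil sX\rceil$, where $2\le s\le K$. For $s=K$, all classes are equally likely, as in the synthesized experiments of [3].

### 3.3 Notations

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $a\ll b$ means $a/b\to0$. Theorem 1 is non-asymptotic. Elsewhere we let $K\to\infty$ with
$$K^{-1/24}\le\epsilon\le1,\qquad N\le K^3,$$
and "with high probability" means with probability $1-o(1)$. We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws, $\mathbf 1$ for the all-one vector, and $|\xi|$ for the number of ones in a binary vector $\xi$.

## 4 The Cost of Sharing

Sections 4.1 and 4.2 prove the lower bound for squared loss. Section 4.3 gives upper bounds, and Section 4.4 proves the lower bound for cross entropy.

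### 4.1 What the Hidden Layers Can See

**Definition 1.** A randomized learner, defined for real target vectors, is *isotropic* if the following holds for every orthogonal $K\times K$ matrix $O$ with $O\mathbf 1=\mathbf 1$. Training on $O\mathbf Z_1,\dots,O\mathbf Z_N$ gives an output distributed as $O\mathbf g$, where $\mathbf g$ is the output on $\mathbf Z_1,\dots,\mathbf Z_N$.

Let $G=(\mathbf Z_i\cdot\mathbf Z_{i'})_{i,i'\le N}$ be the Gram matrix of the privatized vectors.

**Proposition 1.** *Let $\mathbf g(\mathbf x)=A\phi_\theta(\mathbf x)+\mathbf b$, with arbitrary hidden layers $\phi_\theta$, be trained on*
$$\sum_i\|\mathbf g(\mathbf X_i)-\mathbf Z_i\|^2+\lambda\|A\|_F^2+\Omega(\theta).$$
*Suppose $A$ starts with i.i.d. centered Gaussian entries, $\mathbf b$ starts at a multiple of $\mathbf 1$, and both follow stochastic gradient descent, possibly with momentum. Let $\theta$ follow any rule based on the features, the loss values and the gradients in $\theta$. Then the learner is isotropic, and the law of the trajectory of $\theta$ depends on the privatized vectors only through $G$.*

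*Proof.* Multiplying $A$, $\mathbf b$ and all $\mathbf Z_i$ by $O$ preserves the initial law, the loss values and the gradients in $\theta$. It multiplies the gradients in $A$ and $\mathbf b$ by $O$. By induction, the trajectory of $\theta$ is unchanged and the output is multiplied by $O$. Moreover $\mathbf Z_i\cdot\mathbf 1=G_{ii}$, so any two lists of binary vectors with the same $G$ are related by such an $O$. ∎

The same symmetry covers exact minimization, with the least-norm last layer and ties resolved using $\theta$ alone.

Let $P_{\mathbf y}$ be the law of $G$ when the labels are $\mathbf y\in[K]^N$. Let $Q$ be its law under pure noise, meaning that all entries of all vectors are i.i.d. Bernoulli($q$).

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that, if $N\le c_0K/\ln K$, then for every $\mathbf y\in[K]^N$,*
$$\mathrm{KL}(P_{\mathbf y}\|Q)\le\kappa:=\frac{C_0}K\left[1+N^2\left(\epsilon^4+\frac NK+\sqrt{\frac{\ln K}K}\right)\right].$$
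*Hence $I(Y_{1:N};G\mid\mathbf X_{1:N})\le\kappa$ for every data distribution.*

The proof uses the following lemma, proved in Appendix A.

**Lemma 1.** *Let $\xi$ and the rows $a_1,\dots,a_m$ of a matrix $A$ be independent vectors of $K$ i.i.d. Bernoulli($q$) entries. Put $\alpha_K=H(|\xi|)$ and $e_K=H(a_1\cdot\xi\mid|a_1|,|\xi|)$. Both equal $\frac12\ln K+O(1)$. Moreover, for an absolute $c_1>0$ and $m\le c_1K/\ln K$,*
$$H(A\xi\mid A,|\xi|)\ge me_K-O\left(\frac{m^2}K+m\sqrt{\frac{\ln K}K}\right).$$

*Proof of Theorem 1.* We embed the data in a pure noise matrix. Its columns are exchangeable, so they must divide the available information equally.

*Step 1: embedding.* Permuting the classes does not change $G$. Thus $P_{\mathbf y}$ depends only on the nonzero class sizes $n_1\ge\dots\ge n_s$.

Let $W$ have $M=200N$ rows and $K$ columns of i.i.d. Bernoulli($q$) entries, and let $\tilde G=WW^\top$. Divide the rows into $2s$ groups, with $100n_a$ rows in each of groups $2a-1$ and $2a$. Let $c(i)$ be the group of row $i$, and put $V_i=W_i(c(i))$.

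Accept row $i$ with probability $1/2$ if $V_i=1$, and with probability $e^{-\epsilon}/2$ otherwise. Let $T_i$ indicate acceptance. Given $T$, the rows are independent. In an accepted row, the odds of $V_i=1$ are $e^\epsilon q/(1-q)=e^{\epsilon/2}$. Such a row is therefore distributed exactly as the privatized label $c(i)$.

Call a group bad if fewer than $1\%$ of its rows are accepted. The acceptance probability exceeds $0.18$, so by Chebyshev's inequality each group is bad with probability at most $1/8$, independently. Except with probability $\sum_{a\ge1}4^a8^{-a-1}=1/8$, at most $a$ of the first $2a$ groups are bad, for every $a$.

For such a value of $T$, the $a$-th good group has at least $n_a$ accepted rows. Hence some principal submatrix of $\tilde G$ has conditional law $P_{\mathbf y}$, while the submatrix on the same fixed indices has unconditional law $Q$. By data processing,
$$\tfrac78\,\mathrm{KL}(P_{\mathbf y}\|Q)\le I(\tilde G;T). \tag{2}$$

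*Step 2: erasure.* The channel $V_i\to T_i$ maps Bernoulli parameters $p,p'$ to parameters $u,u'\in[e^{-\epsilon}/2,1/2]$. By the $\chi^2$ bound and Pinsker's inequality,
$$\mathrm{kl}(u\|u')\le\frac{(u-u')^2}{u'(1-u')}\le2(\cosh\epsilon-1)(p-p')^2\le\epsilon^2\,\mathrm{kl}(p\|p').$$
Consequently, whenever $T_i$ is independent of $(\tilde G,U)$ given $V_i$, we have $I(\tilde G;T_i|U)\le\epsilon^2I(\tilde G;V_i|U)$. Equivalently,
$$I(\tilde G;U,T_i)\le(1-\epsilon^2)I(\tilde G;U)+\epsilon^2I(\tilde G;U,V_i).$$
Applying this for $i=1,\dots,M$ in turn gives
$$I(\tilde G;T)\le\mathbb E_J\,I(\tilde G;V_J), \tag{3}$$
where $J$ contains each row independently with probability $\epsilon^2$.

*Step 3: symmetry.* Fix $J$. Let $K_1=\lfloor K/2\rfloor$, which is at least $2s$ for small $c_0$. Let $B$ be the part of $W$ in rows $J$ and the first $K_1$ columns. Shifting all marked positions $c(i)$ cyclically modulo $K_1$ gives $K_1$ copies of $V_J$ that partition the entries of $B$. These copies are independent, and each has the same mutual information with $\tilde G$. Therefore
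$$K_1\,I(\tilde G;V_J)\le I(\tilde G;B). \tag{4}$$

*Step 4: entropy.* Reorder the rows so that $J=[m]$, and put $K_2=K-K_1$. Conditioning on the diagonal gives
$$H(\tilde G)\le M\alpha_K+\tbinom M2e_K.$$
By the chain rule,
$$H(\tilde G\mid B)\ge\sum_{i=1}^MH(\tilde G_{i1},\dots,\tilde G_{ii}\mid W_1,\dots,W_{i-1},B).$$
Let $\delta=N/K+\sqrt{\ln K/K}$. For $i>m$, Lemma 1 bounds the $i$-th term below by $\alpha_K+(i-1)e_K-O(N\delta)$. For $i\le m$, the first $K_1$ columns contribute a known shift, so the same bound holds with $K_2$ in place of $K$. Since $\alpha_K-\alpha_{K_2}$ and $e_K-e_{K_2}$ are $O(1)$,
$$I(\tilde G;B)\lesssim m^2+N^2\delta. \tag{5}$$
Finally, $\mathbb E|J|^2\lesssim1+N^2\epsilon^4$. Combining (2)–(5) proves the KL bound. Mutual information is at most the average KL divergence to any fixed law, which gives the second claim. ∎

Theorem 1 has a simple meaning. If $N\epsilon^2\ll\sqrt K$, then $\kappa\to0$. On every dataset, the trained hidden layers are then within $o(1)$ in total variation of hidden layers trained on pure noise.

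### 4.2 A Lower Bound for Every Architecture

The last layer sees more than $G$, and the hidden layers may supply arbitrarily many features. We show that this does not help.

**Theorem 2.** *In the coordinate problem, if $N\epsilon^2\ll\sqrt{K\ln d}$, then every isotropic learner has $R\ge1/2-o(1)$.*

*Proof.* For large $K$, we have $N\le K^{5/6}$ and $\epsilon^4\ge K^{-1/6}$. Put $\mathcal O=(\mathbf X_{1:N},G)$. Theorem 1 gives
$$I(h;\mathcal O)\le\kappa=o(\ln d). \tag{6}$$

*Step 1: a linear representation.* For each value of $G$, fix binary vectors $\mathbf Z_i^G$ with that Gram matrix, and let $\mathbf g^G$ be the learner's output on them. Draw $O$ uniformly among the orthogonal maps that fix $\mathbf 1$ and send each $\mathbf Z_i^G$ to $\mathbf Z_i$. By isotropy, we may take $\mathbf g=O\mathbf g^G$.

At the test point $\mathbf x$, write
$$\mathbf g^G(\mathbf x)=w_0\mathbf 1+\sum_iw_i\mathbf Z^G_i+\mathbf g^\perp,$$
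where $\mathbf g^\perp$ is orthogonal to $\mathbf 1$ and all $\mathbf Z_i^G$. Conditionally, $O\mathbf g^\perp$ is distributed as $\|\mathbf g^\perp\|\,\mathbf U$, where $\mathbf U$ is a uniform unit vector orthogonal to $\mathbf 1$ and all $\mathbf Z_i$. We may thus take $g_1(\mathbf x)-g_2(\mathbf x)=\mathbf u\cdot\mathbf w$, with
$$\mathbf u=\big((Z_i(1)-Z_i(2))_{i\le N},\ U(1)-U(2)\big),\qquad\mathbf w=\big((w_i)_{1\le i\le N},\ \|\mathbf g^\perp\|\big).$$
Given $\mathcal O$, the pair $(h,\mathbf u)$ is independent of $(\mathbf x,\mathbf w)$. Also,
$$1-R\le\tfrac12+\tfrac12\,\mathbb E[x(h)\operatorname{sgn}(\mathbf u\cdot\mathbf w)]. \tag{7}$$

*Step 2: the posterior of $h$ is spread out.* Let $E$ be the set of indices with posterior probability at least $K^{-7/8}$ given $\mathcal O$. Then $|E|/d\le d^{-1/8}$. By (6) and Fano's inequality,
$$\mathrm P(h\in E)\le\frac{8(\kappa+\ln2)}{\ln d}=o(1).$$
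Draw $M=\lceil K^{6/7}\rceil$ copies $(h_l,\mathbf u_l)$ of $(h,\mathbf u)$, independently given $\mathcal O$. Each $h_l$ repeats an earlier value with probability at most $\mathrm P(h\in E)+MK^{-7/8}=o(1)$.

*Step 3: counting.* The expectation in (7) is at most
$$\mathbb E\sup_{\mathbf w\in\mathbb R^{N+1}}\frac1M\sum_{l=1}^Mx(h_l)\operatorname{sgn}(\mathbf u_l\cdot\mathbf w).$$
Repeated indices contribute $o(1)$. Given the copies, the remaining $x(h_l)$ are independent uniform signs. A family of $M$ linear forms on $\mathbb R^{N+1}$ has at most
$$\sum_{i\le N+1}2^i\binom Mi\le\left(\frac{2eM}{N+1}\right)^{N+1}$$
sign patterns. The sub-Gaussian maximal inequality bounds the remaining contribution by $O(\sqrt{N\ln K/M})=o(1)$. ∎

### 4.3 Upper Bounds and a Remedy

We now use specific networks. For the coordinate problem, the hidden layer selects one feature $x(l)$. For the interval problem, it has $r$ threshold units $\mathbf 1(x>\theta_l)$, placed at midpoints between consecutive samples.

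In both cases, the hidden layer divides the space into cells, and the last layer assigns a free output vector to each cell. With sigmoid outputs, we allow the limiting values $0$ and $1$. Training means exact minimization of the empirical loss.

Identify a cell $C$ with the samples it contains. Put $L=\ln(2dK)$ in the coordinate problem and $L=\ln(N^2K)$ in the interval problem. There are at most $e^L$ pairs of a possible cell and a class, and $L=O(\sqrt K)$.

Let $D(z,p)=2(z-p)^2$ for squared loss and $D(z,p)=\mathrm{kl}(z\|p)$ for cross entropy. The best output on $C$ is the average $\bar{\mathbf Z}_C$. Compared with the constant output $q$, it lowers the loss by
$$V(C)=\sum_j\Gamma_j(C),\qquad\Gamma_j(C)=|C|\,D(\bar Z_C(j),q).$$
Training therefore maximizes $\sum_CV(C)$.

Our remedy is to charge a penalty $\tau$ for every cell and class whose output differs from $q$. The penalized fit maximizes $\sum_C\sum_j(\Gamma_j(C)-\tau)_+$.

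Condition on the features and labels. Let $\pi_j$ be the fraction of class $j$ in $C$, and put
$$p_j=q+t\pi_j,\qquad S_j=|C|\,D(p_j,q),\qquad S(C)=\sum_jS_j,\qquad\sigma(C)=|C|\sum_j\pi_j^2.$$
Note that $\sigma(C)\le|C|\max_j\pi_j$. On $[q,1-q]$, the second derivative of $D(\cdot,q)$ lies in $[4,1/v]$. With $\gamma=D(1-q,q)$, this gives
$$S(C)\le\frac{t^2}{2v}\sigma(C),\qquad S(C)\le\gamma|C|-2t^2\big(|C|-\sigma(C)\big). \tag{8}$$
The second bound is an equality when $C$ contains a single class.

**Lemma 2.** *With high probability, for all nonempty cells $C$ and all $j$,*
$$|\bar Z_C(j)-p_j|\le\sqrt{L/|C|},\qquad|\Gamma_j-S_j|\lesssim L+\sqrt{LS_j}, \tag{9}$$
$$V(C)=K\beta(C)+S(C)+O\big(\sqrt{(K+S(C))L}\big). \tag{10}$$
*For squared loss, $\beta(C)=2v$. For cross entropy, $\beta(C)\le1$ and $\beta(C)=\frac12+O(|C|^{-1/2}+K^{-1})$, while $\beta(C)=H(q)$ if $|C|=1$.*

*Proof.* The first bound in (9) follows from Hoeffding's inequality and a union bound. With $D'$ the derivative in the first argument,
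$$\Gamma_j=S_j+|C|\,D(\bar Z_C(j),p_j)+|C|\,D'(p_j,q)\,(\bar Z_C(j)-p_j).$$
We have $D(z,p_j)\le(z-p_j)^2/v$ and $|C|D'(p_j,q)^2\lesssim S_j$. These give the second bound in (9).

Let $\beta(C)$ be the average over $j$ of the mean of the middle term. The middle terms are independent across $j$ and have bounded sub-exponential norm. The sum of the last terms is centered and sub-Gaussian with variance parameter $O(S(C))$. Bernstein's and Hoeffding's inequalities give (10).

Since $|C|\operatorname{Var}\bar Z_C(j)=v$, squared loss has $\beta=2v$ and cross entropy has $\beta\le1$. A single Bernoulli($p$) observation $Z$ has $\mathbb E\,\mathrm{kl}(Z\|p)=H(p)$, which settles $|C|=1$. Finally, uniformly in $z\in[0,1]$,
$$\mathrm{kl}(z\|p_j)=\frac{(z-p_j)^2}{2p_j(1-p_j)}+O(|z-p_j|^3).$$
The expansion of $\beta$ follows from $p_j(1-p_j)=v+t^2\pi_j(1-\pi_j)$, $\sum_j\pi_j=1$ and $\mathbb E|\bar Z_C(j)-p_j|^3\lesssim|C|^{-3/2}$. ∎

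**Theorem 3.** *Consider either problem, with $r=s-1$ in the interval problem. Then $R\to0$ in each of these cases:*

*(a) squared loss, with $n\epsilon^2\gg\sqrt{KL}$;*

*(b) cross entropy, with $n\epsilon^2\ge5K$;*

*(c) either loss with the penalty, where $L\ll\tau\ll n\epsilon^2$.*

*Proof.* In every case $n\epsilon^2\gg L$. With high probability, each occurring class has $(1+o(1))n$ samples. Hence $\sigma(C)\le(1+o(1))n$ and $S(C)\lesssim nt^2$.

Call a cell's contribution to the maximized objective its score. Pad the fitted partition with empty cells, of score zero and $\sigma=0$, so that it has exactly $s$ cells. Put $b=2vK$, $K/2$ and $0$ in the three cases. We claim that every cell of the true partition has score $S(C)+b+o(nt^2)$, and that every cell has score at most
$$S(C)+b+1.7\,t^2(n-\sigma(C))+o(nt^2). \tag{11}$$
In (a), this follows from (10). In (b), it follows from (10) when $|C|\ge\sqrt n$. A smaller cell has $\sigma(C)=o(n)$, and $K\beta(C)-b\le K/2\le1.7t^2n$ by (1). In (c), it follows from (9), which gives $|\Gamma_j-S_j|\le\tau+O(L/\tau)S_j$.

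The fitted partition scores at least as much as the true one. Summing (11) and using (8),
$$0.3\,t^2\Big(N-\sum_C\sigma(C)\Big)\le o(Nt^2).$$
Recall that $\sigma(C)\le\min\{|C|,(1+o(1))n\}$ and $\sum_C|C|=N$. Thus all but $o(s)$ cells have both $\sigma(C)$ and $|C|$ equal to $(1+o(1))n$. One class fills a $1-o(1)$ fraction of each such cell. By (9), its output is $q+t-o(t)$ and all other outputs are $q+o(t)$, so this class is predicted.

In the coordinate problem, Hoeffding's inequality shows that every $l\ne h$ gives cells with class fractions $1/2+o(1)$. Hence $h$ is selected. In the interval problem, Chernoff's bound and $n\gg\ln N$ show that every interval containing $(1-o(1))n$ samples has length at least $(1-o(1))/s$. Apply this to the intersection of each good cell with the interval of its main class. The correctly classified set then has measure $1-o(1)$. ∎

Part (a) matches Theorem 2. It recovers $h$ from $(\mathbf X_{1:N},G)$, so the order $N^2\epsilon^4/K$ in Theorem 1 is also tight.

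Lemma 2 gives the two baselines in Table 1 as well. Suppose $n\epsilon^2\gg L$.

*Separate networks.* Let each class choose its own coordinate. For classes $1$ and $2$, the gain is $(1+o(1))N\gamma/2$ at $h$ and at most $N(\gamma-t^2)/2+o(Nt^2)$ elsewhere, so both choose $h$. Every other class outputs $q+o(t)$. Hence $R\to0$.

*Nearest neighbors.* In the interval problem, take $L/\epsilon^2\ll k\ll n$. For a $1-o(1)$ fraction of test points, the $k$ neighbors form a cell containing only the correct class. By (9), $R\to0$.

### 4.4 A Lower Bound for Cross Entropy

Under squared loss, fitting noise gives the same expected gain on every cell. Under cross entropy, a cell with one sample gains at least $0.66K$, while a large cell gains about $0.5K$. A hidden unit can therefore earn more by isolating samples than by finding a class boundary.

**Theorem 4.** *Consider the interval problem with unpenalized cross entropy and $n\epsilon^2\le K/2$. With high probability, simultaneously for all widths $r$, every minimizer has test accuracy at most*
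$$\frac1s\left(1+O\left(\frac{\min(r,N)\ln^2K}K\right)\right)+o(1).$$

Fix a constant $m_0$ such that $|\beta(C)-1/2|\le0.001$ whenever $|C|>m_0$ and $K$ is large. Call these cells large and the others small. For a run $J$ of consecutive samples, let $F(J,k)$ be the largest value of $\sum_CV(C)$ over divisions of $J$ into $k$ small cells, when one exists. The next lemma, proved in Appendix B, lets us move short runs.

**Lemma 3.** *There is a constant $c_2>0$ such that, with high probability, $|F(J,k)-F(J',k)|\le0.01K$ for all feasible $k$ and all runs with $|J|=|J'|\le\ell:=c_2K/\ln^2K$.*

*Proof of Theorem 4.* By Chernoff's bound, every class has at most $0.55K/\epsilon^2$ samples. By (1) and (8), $0\le S(C)\le0.0704K$. Lemma 2 then gives
$$0.498K\le V(C)\le0.573K\ \text{ for large }C,\qquad V(C)\ge0.662K\ \text{ for }|C|=1.$$

Suppose two large cells of a minimizer are separated only by $k\ge0$ small cells, which together form a run $J$ with $|J|\le\ell$. Divide the union of these $k+2$ cells again. Split its first $|J|$ samples optimally into $k$ small cells, give the next sample its own cell, and put the rest in one large cell. The number of cells is unchanged, and the objective increases by at least
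$$(0.662+0.498-2\times0.573-0.01)K>0.$$
This contradicts optimality. Hence more than $\ell/m_0$ small cells lie between consecutive large cells, and there are at most $1+m_0\min(r,N)/\ell$ large cells. The output is constant on each, so each contributes at most $1/s$ to the accuracy.

In a small cell, each class has output $1$ with probability at least $q^{m_0}$, independently. With high probability, at least $Kq^{m_0}/2$ classes tie for the maximum in every small cell. The small cells therefore contribute $O(1/K)$ in total. ∎

To interpret Theorem 4, take $s=K$. With the correct width $r=K-1$, the accuracy tends to $0$ for $N\le K^2/(2\epsilon^2)$ and to $1$ for $N\ge5K^2/\epsilon^2$. If $N\ll K^2/\ln^2K$, no width helps. By comparison, nearest neighbors succeed on the same vectors once $N\gg K\ln K/\epsilon^2$. Even under randomized response, Chernoff's bound shows that they succeed once $N\gg K^2\ln K/\epsilon^2$.

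## 5 Conclusion

The logarithmic dependence of vector approximation on $K$ need not survive the sharing of hidden layers. Under squared loss, every architecture pays $\sqrt K$ on the coordinate problem. Under cross entropy, threshold networks pay $K$ on the interval problem. Both rates are tight, and a sparsity penalty avoids them without changing the privacy mechanism.

**Limitations:** Firstly, the lower bound for arbitrary architectures requires isotropy, which excludes cross entropy and coordinatewise optimizers on the last layer. Secondly, Theorem 4 concerns exact unregularized minimization with threshold units. It does not cover deep networks with early stopping. Finally, we consider $\epsilon\le1$ and large $K$ and report no experiments, so our results do not contradict the measurements in [3].

## A Proof of Lemma 1

We use two classical facts, both stated in [17]. First, a hypergeometric variable with $w$ draws is distributed as a sum of at most $w$ independent Bernoulli variables. Second, any sum $U$ of independent Bernoulli variables with variance $\sigma^2>0$ satisfies
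$$\sup_{x\in\mathbb Z}\big|\mathrm P(U=x)-\varphi_\sigma(x-\mathbb EU)\big|\lesssim\sigma^{-2}, \tag{12}$$
where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$.

We may assume that $K$ is large and $m\ge1$. Call the weight of a vector typical if it lies in $[0.3K,0.6K]$. By (1), a weight is atypical with probability $e^{-\Omega(K)}$.

The integer variables defining $\alpha_K$ and $e_K$ have variance at most $K$, so their entropy is at most $\frac12\ln K+O(1)$. For the binomial variable, and for the hypergeometric variable with typical weights, (12) bounds every atom by $O(K^{-1/2})$. This gives the matching lower bounds.

**A second moment bound.** Condition on $|\xi|=k$ and $|a_i|=l_i$. The entries $a_i\cdot\xi$ are then independent, with hypergeometric laws $P_i$. Hence
$$H(A\xi\mid A,|\xi|)=me_K-\mathbb E\,\mathcal I,$$
where $\mathcal I=I(A;A\xi)$ is computed for fixed weights. Let $\xi'$ be an independent uniform vector of weight $k$. By Jensen's inequality,
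$$\mathcal I=\mathbb E\ln\frac{\mathrm P(A\xi'=A\xi\mid A,\xi)}{\prod_iP_i(a_i\cdot\xi)}\le\ln\mathbb E_{\xi,\xi'}\prod_{i=1}^m\Lambda_i, \tag{13}$$
where
$$\Lambda_i=\sum_{w:\,P_i(w)>0}\mathrm P(a_i\cdot\xi'=w\mid a_i\cdot\xi=w,\xi,\xi').$$
Always $\Lambda_i\le K+1$. Atypical weights thus contribute $e^{-\Omega(K)}$ to $\mathbb E\,\mathcal I$, and we assume from now on that all weights are typical.

**Bounding one factor.** Write $l=l_i$, and put
$$\rho=\frac kK,\qquad\mu=l\rho,\qquad\lambda=\frac{K\,\xi\cdot\xi'-k^2}{k(K-k)}.$$
The vector $\xi'$ covers a fraction $f_1=\rho+\lambda(1-\rho)$ of the support of $\xi$, and a fraction $f_2=\rho(1-\lambda)$ of its complement. Suppose $|\lambda|\le1/4$, so that $f_1,f_2\in[1/8,3/4]$.

Given $a_i\cdot\xi=w$, the variable $a_i\cdot\xi'$ is a sum of two independent hypergeometric variables. Its mean is $\mu+\lambda(w-\mu)$, and its variance is
$$\sigma_w^2=f_1(1-f_1)\frac{w(k-w)}{k-1}+f_2(1-f_2)\frac{(l-w)(K-k-l+w)}{K-k-1}.$$
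The value $w$ lies at distance $(1-\lambda)|w-\mu|$ from this mean. By Hoeffding's inequality, the terms with $|w-\mu|>2\sqrt{K\ln K}$ contribute $O(K^{-3})$ to $\Lambda_i$.

The variance $\sigma_\mu^2$ has order $K$, and the derivative of $\sigma_w^2$ in $w$ is $O(1)$. On the remaining range, let $\sigma_+$ and $\sigma_-$ be the largest and smallest values of $\sigma_w$. Then $\sigma_+/\sigma_-=1+O(\sqrt{\ln K/K})$. By (12),
$$\Lambda_i\le\frac{\sigma_+}{\sigma_-}\sum_{w\in\mathbb Z}\varphi_{\sigma_+}\big((1-\lambda)(w-\mu)\big)+O\left(\sqrt{\frac{\ln K}K}\right)\le\frac1{1-\lambda}+O\left(\sqrt{\frac{\ln K}K}\right).$$
The last step bounds a unimodal sum by its integral plus its maximum. Therefore $\ln\Lambda_i\le2|\lambda|+O(\sqrt{\ln K/K})$.

**Averaging.** Since $\xi\cdot\xi'$ is hypergeometric, $\lambda$ is centered and sub-Gaussian with variance parameter $O(1/K)$. Thus
$$\ln\mathbb Ee^{2m|\lambda|}\lesssim\frac m{\sqrt K}+\frac{m^2}K.$$
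The event $|\lambda|>1/4$ contributes at most $(K+1)^me^{-\Omega(K)}$ to the expectation in (13). This is $e^{-\Omega(K)}$ when $c_1$ is small. Hence $\mathcal I\lesssim m^2/K+m\sqrt{\ln K/K}$. ∎

## B Proof of Lemma 3

In each $\mathbf Z_i$, resample the entry $Y_i$ from Bernoulli($q$). This changes the value of a small cell by $O(1)$, and so changes $F(J,k)$ by $O(\ell)=o(K)$. The new vectors are i.i.d. and independent of the features, so it suffices to treat them.

The value of a small cell is a sum of $K$ independent bounded terms. By Hoeffding's inequality, with high probability all these values lie within $b=O(\sqrt{K\ln K})$ of their means. Clip each value to this range, and let $\tilde F(J,k)$ be the resulting maximum. With high probability, $\tilde F=F$ for all $(J,k)$.

The mean of $\tilde F(J,k)$ depends only on $|J|$ and $k$. Each sample belongs to exactly one cell of any division, so changing one vector changes $\tilde F$ by at most $2b$. By McDiarmid's inequality and a union bound over at most $N^3$ pairs $(J,k)$, with high probability
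$$|\tilde F(J,k)-\mathbb E\tilde F(J,k)|\lesssim b\sqrt{\ell\ln K}\lesssim\sqrt{c_2}\,K$$
whenever $|J|\le\ell$. Taking $c_2$ small proves the lemma. ∎
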